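# Low-Pass Linear Processes with Arbitrary Finite-Variance Excitation: Trading Bandwidth for Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ARMA filter preserves the Rényi information dimension (RID) of its i.i.d. excitation. A stationary Gaussian process has an information dimension rate (IDR) equal to the measure of the set where its spectral density is positive. Neither fact describes a singular excitation passed through a filter that removes a band of frequencies. This paper settles that case for low-pass filters and every i.i.d. excitation $\{\xi_t\}$ of finite variance. If the frequency response is nonzero exactly on a low-pass band of measure $\beta$, the output quantized with precision $m$ has entropy rate
$$\min_{1\le k\le m}\{\mathsf H([\xi_1]_k)+\beta\log(m/k)\}+o(\log m).$$
In particular, the IDR is $\min\{d(\xi_1),\beta\}$ whenever the RID $d(\xi_1)$ exists. Both statements follow from a single-letter formula for the i.i.d. information rate of Gaussian intersymbol-interference channels with an even, log-concave power response. Its error is of smaller order than the logarithm of the peak signal-to-noise ratio, uniformly over these channels and over all input laws. For general multi-band filters, the formula is proved only as an upper bound.

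**Index Terms:** Linear processes, ARMA processes, Rényi information dimension, intersymbol interference.

A linear process is obtained by passing i.i.d. noise through a time-invariant filter. It can be compressible for two reasons. The noise may be singular, as sparse and Cantor-type laws are, or the filter may suppress part of the spectrum. Each mechanism is understood in isolation. For rational filters, which vanish at only finitely many frequencies, the IDR equals the RID of the noise [1]. For Gaussian noise, it equals the bandwidth [5].

A blurred spike train involves both mechanisms, and the argument for rational filters no longer applies. That argument recovers the excitation from the output and finitely many initial values. A low-pass filter has an infinite-dimensional kernel, so the excitation can only be recovered nonlinearly. Moreover, the filter is a fixed linear map, and a fixed linear map can lose more of the dimension of a singular measure than a typical one does.

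We show that, to first order, a low-pass filter causes no such additional loss for any i.i.d. excitation of finite variance. Bandwidth that is not needed at one resolution is fully available for resolving uncertainty left over from coarser resolutions.

### Relevant Literature

The RID was introduced in [3], and its role in analog compression was established in [4]. Geiger and Koch [5] defined the IDR, identified it with the rate-distortion dimension, and computed it for Gaussian processes. Charusaie, Amini and Rini treated moving averages in [2] and ARMA processes in [1], which is the starting point of this work.

The same quantities arise as i.i.d. information rates of intersymbol-interference (ISI) channels. The standard single-letter expressions there are the Shamai–Ozarow–Wyner bound [6] and the Shamai–Laroia approximation [7], which is not always a lower bound [8]. For ideal low-pass filters and sparse inputs, neither has the correct growth rate (Section I). Replica formulas are available for randomized measurement matrices [9], and random spatially coupled matrices attain the RID [10].

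In fractal geometry, the exchange of dimension between scales under *typical* projections is described by dimension profiles [11]. Results on individual projections, or with very small exceptional sets, assume that the measure is regular across scales [12]–[15].

Several ideas in our proof come from these works. Averaging over scales is from Hochman and Shmerkin [12]. Lemma 3 is a Gaussian, dimension-free analogue of Hochman's inverse theorem [13]. Comparing nearby projections to expose a convolution is used by Wu [14] and Orponen [15]. The moving decoding front is modelled on decision feedback [6] and spatial coupling [10]. Its shape solves a boundary reaction problem of the kind studied in [16], and our use of $\bar\partial$-estimates follows a standard method in sampling theory [18].

### Contributions

The first contribution is a single-letter formula for the information rate of any i.i.d. input of finite variance through any channel with an even, log-concave power response (Theorem 2). The error term is uniform, so the input law and the filter may both change with the resolution.

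The second is the entropy rate of a quantized low-pass process to first order (Theorem 3), and with it the IDR (Theorem 4). The excitation need not be discrete-continuous, self-similar, or regular across scales. Theorem 3 does not even require its RID to exist.

Two consequences follow. For a family of moving averages, we locate the filter order at which the conclusion of [1] ceases to describe finite resolutions (Corollary 1). We also identify a precision to which the excitation is determined by the quantized output (Corollary 2).

### Notations

- *Information.* Logarithms are natural. Entropy, entropy rate and mutual information are $\mathsf H$, $\overline{\mathsf H}$ and $\mathsf I$. The letter $N$ denotes standard Gaussian noise, independent of everything else unless stated otherwise. We write $[x]_m=\lfloor mx\rfloor/m$ and $x_\pm=\max\{\pm x,0\}$.
- *Frequencies.* We put $\mathbb T=[-\frac12,\frac12]$, $B_\beta=[-\frac\beta2,\frac\beta2]$ and $\hat f(\theta)=\sum_tf(t)e^{-2\pi i\theta t}$. Lebesgue measure is $|B|$.
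- *Matrices.* $T_\ell(\gamma)$ is the $\ell\times\ell$ Toeplitz matrix with symbol $\gamma$, and $\|\cdot\|_1$ is the trace norm. Matrix inequalities are in the semidefinite order.
- *Smoothing.* We fix a smooth probability density $\mathsf k$ supported in $[-1,1]$, and put $\mathsf k_w(x)=\mathsf k(x/w)/w$.
- *Constants.* $C$ is an absolute constant that may change between lines. Subscripts indicate dependence on parameters.

## I. Bandwidth and Resolution in Linear Processes

Think of the digits of $\xi_1$ as arriving in order of significance. By precision $k$, a total of $\mathsf H([\xi_1]_k)$ nats has arrived. A filter of bandwidth $\beta$ can convey at most $\beta$ further nats per unit of log-precision. Hence, for every $k\le m$, the output at precision $m$ carries at most about
$$\mathsf H([\xi_1]_k)+\beta\log(m/k)\tag{1}$$
nats per sample. The minimum of (1) over $k$ is the output of a queue served at the constant rate $\beta$. Theorem 3 says that the filter attains this minimum.

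**Steady arrivals.** For Bernoulli–Gaussian and Cantor laws, $\mathsf H([\xi_1]_k)=\alpha\log k+O(1)$. The minimum of (1) is then $\min\{\alpha,\beta\}\log m+O(1)$. For an ideal filter with $\beta<1$, the bound of [6] is zero, and the expression of [7] grows only like $\alpha\beta\log m$.

**Arrivals in bursts.** Let $\xi_1=\sum_{j\in\mathcal J}\pm2^{-j}$ with independent fair signs. If $\mathcal J=\bigcup_j[j^2,j^2+j)$, the RID is $1/2$, but the law looks continuous at half of the scales and discrete at the others. Treating each scale separately gives only $\beta/2$. The IDR is $\min\{1/2,\beta\}$, because the discrete scales clear the backlog from the continuous ones.

If $\mathcal J=\bigcup_j[j!,2\cdot j!]$, the upper RID is $1/2$ and the lower RID is $0$. For $\beta=1/2$, the $j$-th burst is cleared at binary digit $3\cdot j!$, and the upper IDR is $1/3$. So the smaller of the upper RID and the bandwidth is not the answer in general.

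## II. Preliminaries

### A. Linear processes

Unless stated otherwise, the excitation $\{\xi_t\}$ is i.i.d. with mean zero and variance at most one. For a real sequence $h\in\ell^2(\mathbb Z)$ with frequency response $H=\hat h$, the associated linear process is $X_t=\sum_sh_s\xi_{t-s}$.

**Definition 1.** The process is *low-pass with bandwidth* $\beta\in(0,1]$ if $H\ne0$ almost everywhere on $B_\beta$ and $H=0$ elsewhere. A function $S\ge0$ on $\mathbb T$ is *log-concave* if $\log S$ is concave on $(-\frac12,\frac12)$, with the value $-\infty$ allowed.

### B. Compressibility measures

**Definition 2** ([3], [5]). The RID and the IDR are
$$d(\xi_1)=\lim_{m\to\infty}\frac{\mathsf H([\xi_1]_m)}{\log m},\qquad d_I(\{X_t\})=\lim_{m\to\infty}\frac{\overline{\mathsf H}([X]_m)}{\log m},$$
when the limits exist. The lower limits are denoted by $\underline d$ and $\underline d_I$.

**Definition 3.** The *resolution curve* of the excitation is $\mathsf I_\xi(x)=\mathsf I(\xi_1;e^x\xi_1+N)$. We write $a=\mathsf I_\xi'$ and $a_w=a*\mathsf k_w$. By the I-MMSE relation [19], $0\le a\le1$.

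**Definition 4.** For an even integrable $S\ge0$, the *information rate* is
$$\mathcal R(S)=\lim_{\nu\to\infty}\tfrac1\nu\,\mathsf I\big(\xi^\nu;T_\nu(S)^{1/2}\xi^\nu+N\big).$$

The limit exists by subadditivity. The observation in Definition 4 is equivalent to the entire noisy output of a filter with power response $S$ driven by $\xi_1,\dots,\xi_\nu$.

### C. Gaussian observations

Let $\eta\in\mathbb R^\ell$ have independent coordinates of finite variance. An observation $A\eta+N$ has *precision* $A^{\mathsf T}A$. The precision determines it up to equivalence, and the precisions of independent observations add. For $\Gamma,\Gamma'\ge0$ define
$$\mathcal I(\Gamma)=\mathsf I(\eta;\Gamma^{1/2}\eta+N),\qquad\mathcal I(\Gamma'|\Gamma)=\mathcal I(\Gamma+\Gamma')-\mathcal I(\Gamma),$$
and let $\mathsf E(\Gamma)=\mathbb E\,\mathrm{Cov}(\eta\,|\,\Gamma^{1/2}\eta+N)$. We use the following standard facts. For the derivatives, see [19], [20].

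**Lemma 1.**

1. $\mathcal I(\Gamma'|\Gamma)$ increases with $\Gamma'$ and decreases with $\Gamma$. The matrix $\mathsf E(\Gamma)$ decreases with $\Gamma$.
2. The gradient of $\mathcal I$ is $\frac12\mathsf E$. The derivative of $\mathsf E$ in the direction $\Gamma'$ is $-\mathbb E[\Sigma\Gamma'\Sigma]$, where $\Sigma$ is the conditional covariance.
3. For $\Gamma>0$ we have $\mathsf E(\Gamma)\le\Gamma^{-1}$ and $\mathcal I(\Gamma'|\Gamma)\le\frac12\log\det(I+\Gamma^{-1}\Gamma')\le\frac12\operatorname{tr}\Gamma^{-1}\Gamma'$. If all variances are at most one, $\Gamma^{-1}$ can be replaced by $(I+\Gamma)^{-1}$.
4. The matrix $\Gamma-\Gamma\mathsf E(\Gamma)\Gamma$ is the Fisher information of $\eta+\Gamma^{-1/2}N$, and it increases with $\Gamma$.
5. If $\Gamma$ is block diagonal, so is $\mathsf E(\Gamma)$, and $\mathcal I(\Gamma)$ is the sum of the contributions of the blocks.
6. For any random vector $U$ and side information $\mathcal Y$, $\mathsf I(U;U+N|\mathcal Y)\le\frac12\mathbb E|U-\mathbb E[U|\mathcal Y]|^2$.

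In particular, changing a precision by a bounded factor changes $\mathcal I$ by $O(\ell)$.

**Lemma 2.** For every linear process and every $m$,
$$|\overline{\mathsf H}([X]_m)-\mathcal R(m^2|H|^2)|\le C.$$
In particular, $|\mathsf H([\xi_1]_m)-\mathsf I_\xi(\log m)|\le C$.

*Proof.* See Appendix E. ∎

### D. Weighted holomorphic functions

**Theorem 1** (Hörmander [17, Thm. 4.4.2]). Let $\phi$ be subharmonic on a domain $\Omega\subset\mathbb C$, and suppose $\int_\Omega|g|^2e^{-\phi}<\infty$. Then $\bar\partial s=g$ has a solution with
$$\int_\Omega|s|^2e^{-\phi}(1+|z|^2)^{-2}\le\int_\Omega|g|^2e^{-\phi}.$$

## III. Main Results

The results of this section can be summarized as follows.

- The output can be described in two stages. First describe the excitation to some precision, and then describe the filtered remainder as though it were Gaussian.
- For log-concave and for low-pass responses, the best two-stage description is optimal to first order.
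- For a low-pass process whose excitation has an RID, one of the two stages alone is optimal.

### A. Information rate under a log-concave response

The cost of the best two-stage description is
$$\mathcal F(S)=\min_{x\ge0}\Big\{\mathsf I_\xi(x)+\int_{\mathbb T}\big(\tfrac12\log S(\theta)-x\big)_+d\theta\Big\}.$$

**Theorem 2.** There is a universal function $\omega$, with $\omega(L)\to0$ as $L\to\infty$, such that the following holds. For every $L\ge1$, every excitation of variance at most one, and every even log-concave $S\le e^{2L}$,
$$\mathcal F(S)-\omega(L)L\ \le\ \mathcal R(S)\ \le\ \mathcal F(S)+\tfrac12\log2.$$
The upper bound holds for every even integrable $S\ge0$.

The proof occupies Appendices A–D. We outline the lower bound.

Give an observer of the output the additional knowledge of each $\xi_t$ to precision $e^{r(t)}$. The profile $r$ is a periodic bump that occupies a small fraction of time, so this knowledge is cheap. Now slide the bump along the time axis. After one period, every sample is known to the precision at the top of the bump. Whatever did not have to be supplied during the slide was already contained in the output.

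The shape of $r$ changes the bandwidth available near time $t$, since samples that lag behind their neighbours receive more of it. We choose the shape so that the local bandwidth follows the slope $a(r(t))$ of the resolution curve, as far as the spectrum permits (Appendix C). This transfers bandwidth from one resolution to another.

It remains to show that the local bandwidth is not wasted. This is a projection theorem for exponentially weighted noise (Appendix B), and it rests on an inverse lemma for the entropy of sums (Appendix A).

**Corollary 1.** Suppose $d(\xi_1)=\alpha$. Uniformly over all filters for which $|H|$ is log-concave and at most one,
$$\overline{\mathsf H}([X]_m)=\int_{B_\alpha}\big(\log(m|H(\theta)|)\big)_+d\theta+o(\log m).$$

*Proof.* We have $\mathsf I_\xi(x)=\alpha x+o(\log m)$ uniformly on $[0,\log m]$. For an even function $u$ that decreases in $|\theta|$, the minimum of $\alpha x+\int(u-x)_+$ over $x\ge0$ is $\int_{B_\alpha}u_+$. Now apply Lemma 2 and Theorem 2. ∎

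Thus the process has, to first order, the entropy of a Gaussian process confined to the strongest fraction $\alpha$ of the spectrum. For example, the moving average $2^{-q}(1+z^{-1})^q$ has $|H|=\cos^q(\pi\theta)$. If $\alpha>0$ and $q$ grows with $m$, the value $\alpha\log m$ suggested by [1] is correct to first order if and only if $q=o(\log m)$.

### B. Entropy rate and IDR of a low-pass process

For a fixed low-pass filter, the shape of $H$ inside the band is irrelevant.

**Theorem 3.** If $\{X_t\}$ is low-pass with bandwidth $\beta$, then
$$\overline{\mathsf H}([X]_m)=\min_{1\le k\le m}\Big\{\mathsf H([\xi_1]_k)+\beta\log\frac mk\Big\}+o(\log m).$$
For a given filter, the error is uniform over excitations of variance at most one.

**Theorem 4.** Let the excitation have mean zero and finite variance.

1. If $\{X_t\}$ is low-pass with bandwidth $\beta$, then $\underline d_I(\{X_t\})=\min\{\underline d(\xi_1),\beta\}$. If $d(\xi_1)$ exists, so does the IDR, and
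$$d_I(\{X_t\})=\min\{d(\xi_1),\beta\}.$$
2. If $d(\xi_1)=\alpha$ and $H\ne0$ almost everywhere on $B_\alpha$, then $d_I(\{X_t\})=\alpha$, whatever the values of $H$ elsewhere.

For finite-variance excitation, the second statement contains the IDR formula of [1], because a nonzero rational function has finitely many zeros.

**Corollary 2.** In the setting of Theorem 3, let $k_m$ attain the minimum. Then the conditional entropy rate of $[\xi]_{k_m}$ given $[X]_m$ is $o(\log m)$. If $d(\xi_1)$ exists and is at most $\beta$, the same holds with $m$ in place of $k_m$.

*Proofs.* See Appendix E. ∎

## IV. Conclusion

For an i.i.d. excitation of finite variance and a low-pass or log-concave filter, first-order compressibility depends only on the resolution curve of one excitation sample and on the magnitude response. The arithmetic structure of the excitation plays no further role.

The proof uses compactness and gives no explicit rate for $\omega$. It also gives no efficient decoder. Log-concavity is used only in Appendix C. Whether the lower bound of Theorem 2 holds for multi-band responses is left open.

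## References

[1] M.-A. Charusaie, A. Amini, and S. Rini, "ARMA processes with discrete-continuous excitation: Compressibility beyond sparsity," arXiv:2406.06349, 2024.

[2] M.-A. Charusaie, A. Amini, and S. Rini, "Compressibility measures for affinely singular random vectors," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[3] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.

[4] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] B. C. Geiger and T. Koch, "On the information dimension of stochastic processes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] S. Shamai, L. H. Ozarow, and A. D. Wyner, "Information rates for a discrete-time Gaussian channel with intersymbol interference and stationary inputs," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

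[7] S. Shamai and R. Laroia, "The intersymbol interference channel: Lower bounds on capacity and channel precoding loss," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[8] Y. Carmon and S. Shamai, "Lower bounds and approximations for the information rate of the ISI channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] K. J. Falconer and J. D. Howroyd, "Packing dimensions of projections and dimension profiles," *Math. Proc. Cambridge Philos. Soc.*, vol. 121, 1997.

[12] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.*, vol. 175, 2012.

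[13] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[14] M. Wu, "Projection theorems with countably many exceptions and applications to the exact overlaps conjecture," arXiv:2503.21923, 2025.

[15] T. Orponen, "On the projections of Ahlfors regular sets in the plane," preprint, 2024.

[16] X. Cabré and J. Solà-Morales, "Layer solutions in a half-space for boundary reactions," *Comm. Pure Appl. Math.*, vol. 58, 2005.

[17] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[18] B. Berndtsson and J. Ortega-Cerdà, "On interpolation and sampling in Hilbert spaces of analytic functions," *J. Reine Angew. Math.*, vol. 464, 1995.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

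[20] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[21] M. Madiman, "On the entropy of sums," in *Proc. IEEE Inf. Theory Workshop*, 2008.

[22] B. Kawohl, *Rearrangements and Convexity of Level Sets in PDE*, Lecture Notes in Math. 1150. Springer, 1985.

## Appendix A. An Inverse Lemma for Sums

Fix $W>0$. For a square-integrable $U\in\mathbb R^\ell$ with side information $\mathcal C$, put
$$A_U(y)=e^{2y}\,\mathbb E\,\mathrm{Cov}(U|e^yU+N,\mathcal C),\qquad J_U=I-A_U,$$
$$\mathcal I_U=\mathsf I(U;e^WU+N|\mathcal C)=\int_{-\infty}^W\operatorname{tr}A_U(y)\,dy.$$
A sum of independent vectors carries the side information of all its summands.

**Lemma 3.** Let $(U,\mathcal C)$ and $(Z,\mathcal C')$ be independent. Then $\mathcal I_{U+Z}\ge\mathcal I_U$. For every integer $q\ge1$ there is a matrix function $A$, with $A_Z\le A\le I$, such that for $0\le s\le W$,
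$$\int_0^{W-s}\operatorname{tr}\big(J_U(y)A(y+s)\big)dy\le2^q(\mathcal I_{U+Z}-\mathcal I_U)+\ell W\Big(e^{-s}+\frac{2e^s}q\Big).$$

*Proof.* Let $\rho_U=\mathbb E[N|e^yU+N,\mathcal C]$. The error $N-\rho_U$ has covariance $A_U$, and $\rho_U$ has covariance $J_U$. With the same $N$ in both observations, $\rho_{U+Z}$ is a conditional expectation of $\rho_U$. Hence
$$J_{U+Z}\le J_U,\qquad\mathbb E|\rho_U-\rho_{U+Z}|^2=\operatorname{tr}(J_U-J_{U+Z}).\tag{2}$$
This proves the first claim.

Let $Z_k$ be the sum of $k$ independent copies of $Z$, and let $D_k=\operatorname{tr}(J_{Z_k}-J_{Z_{2k}})$. By telescoping, some $k\in\{1,2,4,\dots,2^{q-1}\}$ satisfies $\int_0^WD_k\le\ell W/q$. Take $A=A_{Z_k}$.

Let $\varepsilon_y=N-\rho_{Z_k}$ at level $y$, and let $\bar\varepsilon_y=\mathbb E[\varepsilon_y|N]$. Consider two independent copies of $Z_k$ observed with the same noise. By (2), both of their vectors $\rho$ are within $D_k^{1/2}$ of $\rho_{Z_{2k}}$ in $L^2$. Therefore
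$$\mathbb E|\varepsilon_y-\bar\varepsilon_y|^2\le2D_k(y).\tag{3}$$

Put $\lambda=e^{-s}$. Use a noise $N'$ at level $y+s$, and the noise $\lambda N'+\sqrt{1-\lambda^2}N''$ at level $y$. The observation at level $y$ is then a degraded version of the other one, so
$$\mathbb E\langle\varepsilon_y,\varepsilon_{y+s}\rangle=\lambda\operatorname{tr}A(y+s).$$
As a function of its noise, $\bar\varepsilon_y$ has mean zero, squared norm at most $\ell$, and first Hermite coefficient $\mathbb E[\varepsilon_yN^{\mathsf T}]=A(y)$. The Hermite expansion gives
$$\mathbb E\langle\bar\varepsilon_y,\bar\varepsilon_{y+s}\rangle\le\lambda\operatorname{tr}\big(A(y)A(y+s)\big)+\lambda^2\ell.$$
The differences $\varepsilon-\bar\varepsilon$ are orthogonal to all functions of the noises. Combining the last two displays with (3), we obtain
$$\operatorname{tr}\big(J_{Z_k}(y)A(y+s)\big)\le e^{-s}\ell+e^s\big(D_k(y)+D_k(y+s)\big).\tag{4}$$

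Finally, (2) gives $J_U\le(J_U-J_{U+Z_k})+J_{Z_k}$. The trace of the first term integrates to at most $\mathcal I_{U+Z_k}-\mathcal I_U$. This is at most $k(\mathcal I_{U+Z}-\mathcal I_U)$, because differential entropy satisfies
$$\mathsf h(V+Z+Z')+\mathsf h(V)\le\mathsf h(V+Z)+\mathsf h(V+Z')$$
for independent summands [21]. Integrating (4) completes the proof. ∎

## Appendix B. Projections of Exponentially Weighted Noise

In this appendix the variance of $\xi_1$ is finite but not normalized.

**Lemma 4.** Let $M\ge2$ and $w\ge1$. There is $\Delta_0$ such that the following holds for all integers $\Delta\ge\Delta_0$ and $\ell\ge\ell_0(M,w,\Delta)$. Take any law of $\xi_1$, any $\kappa\in[1/M,M]$ and any $\beta\in[0,1]$. Put $\eta_t=e^{\kappa t}\xi_t$ for $1\le t\le\ell$, and $T=T_\ell(1_{B_\beta})$. Then
$$\mathcal I\big(e^{2\kappa\Delta}I\,\big|\,I+e^{2\kappa\Delta}T^2\big)\le\Delta\int_0^{\kappa\ell}\Big[(a_w(x)-\beta)_++\frac1M\Big]dx.$$

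*Proof.* There are six steps. We (i) average over scales, (ii) define a dimension $f(B)$ for each band $B$, and (iii) remove the frequencies that already carry full dimension. In (iv) and (v) we show that the remaining band, if it is not null, carries the entire dimension of the source. In (vi) we return to finite scales.

**Step (i).** Let $\mathcal P$ be the set of pairs (law of $\xi_1$, $\kappa$). Let $\sigma_x$ replace $\xi_1$ by $e^x\xi_1$. Let $\mathcal A$ be the algebra of bounded functions $g$ on $\mathcal P$ with $\sup|g\circ\sigma_x-g|\to0$ as $x\to0$. We have
$$\mathcal I(\Gamma)\circ\sigma_x=\mathcal I(e^{2x}\Gamma),\qquad\mathsf E(\Gamma)\circ\sigma_x=e^{2x}\mathsf E(e^{2x}\Gamma).$$
For fixed $\Gamma>0$, Lemma 1 shows that $\mathcal I(\Gamma'|\Gamma)$ and the entries of $\mathsf E(\Gamma)$ belong to $\mathcal A$. Here we use that the estimation error, which equals $-\Gamma^{-1/2}(N-\mathbb E[N|\Gamma^{1/2}\eta+N])$, has fourth moments bounded independently of the law.

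An *invariant mean* $\mathfrak M$ is a positive, normalized, $\sigma$-invariant linear functional on $\mathcal A$. These are the invariant probability measures of a continuous flow on the compact spectrum of $\mathcal A$. They form a compact convex set whose extreme points are ergodic. Write $\langle g\rangle_s=s^{-1}\int_0^sg\circ\sigma_x\,dx$. The mean ergodic theorem gives $\mathfrak M|\langle g\rangle_s-\mathfrak Mg|\to0$ for ergodic $\mathfrak M$. Since limits of long orbit averages are invariant means,
$$\limsup_{s\to\infty}\,\sup_{\mathcal P}\langle g\rangle_s\le\max_{\mathfrak M}\mathfrak Mg.\tag{5}$$

A time shift by $t$ acts as $\sigma_{\kappa t}$. It preserves $\mathfrak M$, as one sees by splitting the range of $\kappa$ into short intervals.

Fix $\mathfrak M$ and put $\alpha=\mathfrak M\,a(0)$. The derivative of $\mathcal I(\Gamma)$ along the flow is $\operatorname{tr}\Gamma\mathsf E(\Gamma)$, and $\mathcal I(\Gamma)-\mathcal I(I)$ is bounded. Hence, for every $\Gamma>0$,
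$$\mathfrak M\operatorname{tr}\Gamma\mathsf E(\Gamma)=\alpha\ell,\qquad\mathfrak M[\mathcal I(e^{2W}\Gamma)-\mathcal I(\Gamma)]=\alpha\ell W.\tag{6}$$
The same holds on any subset of the coordinates, with $\ell$ replaced by its size.

If $cI\le\Gamma\le\Gamma''$, then (6) gives
$$\mathfrak M\operatorname{tr}\Gamma\big(\mathsf E(\Gamma)-\mathsf E(\Gamma'')\big)=\mathfrak M\operatorname{tr}(\Gamma''-\Gamma)\mathsf E(\Gamma'')\le c^{-1}\operatorname{tr}(\Gamma''-\Gamma).$$
Comparing any $\Gamma,\Gamma'\ge cI$ with $\Gamma''=\Gamma+(\Gamma'-\Gamma)_+$, we get
$$\mathfrak M\|\mathsf E(\Gamma)-\mathsf E(\Gamma')\|_1\le c^{-2}\|\Gamma-\Gamma'\|_1,\qquad|\mathcal I(\Gamma)-\mathcal I(\Gamma')|\le c^{-1}\|\Gamma-\Gamma'\|_1.\tag{7}$$

**Step (ii).** All symbols below are even, and all bands are symmetric measurable sets. Recall that $\|T_\ell(\gamma)T_\ell(\gamma')-T_\ell(\gamma\gamma')\|_1=o(\ell)$ for bounded symbols.

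Let $\gamma$ be bounded above and away from zero. Cut $\{1,\dots,\ell\}$ into intervals of length $d$, with any offset, and delete the entries of $T_\ell(\gamma)$ that join different intervals. For large $\ell$, the change in trace norm is at most $\ell$ times a quantity that tends to zero as $d\to\infty$.

By (7), $\mathfrak M\mathsf E(T_\ell(\gamma))$ is therefore close to the block diagonal matrix with blocks $\mathfrak M\mathsf E(T_d(\gamma))$. Averaging over the offsets gives a Toeplitz matrix. As $d$ varies, the symbols of these matrices are uniformly bounded and form a Cauchy sequence in $L^2$. Their limit $e_\gamma$ satisfies
$$\|\mathfrak M\mathsf E(T_\ell(\gamma))-T_\ell(e_\gamma)\|_1=o(\ell).$$
If $\mathfrak M$ is ergodic, the ergodic theorem applied to each block gives
$$\lim_{s\to\infty}\limsup_{\ell\to\infty}\ell^{-1}\mathfrak M\big\|\langle\mathsf E(T_\ell(\gamma))\rangle_s-T_\ell(e_\gamma)\big\|_1=0.\tag{8}$$
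The same cutting shows that
$$i(\gamma)=\lim_{\ell\to\infty}\ell^{-1}\mathfrak M[\mathcal I(T_\ell(\gamma))-\mathcal I(I)]$$
exists, uniformly in $\mathfrak M$.

By Lemma 1, $e_\gamma$ decreases with $\gamma$, while $\gamma-\gamma^2e_\gamma$ is nonnegative and increases with $\gamma$. By invariance, $e_{\lambda\gamma}=e_\gamma/\lambda$. For bounded $\gamma_0\ge0$ it follows that
$$i(1+e^{2y_2}\gamma_0)-i(1+e^{2y_1}\gamma_0)=\int_{y_1}^{y_2}\!\!\int_{\mathbb T}\gamma_0\,e_{\gamma_0+e^{-2y}}\,d\theta\,dy.\tag{9}$$
The inner integral increases with $y$. For a band $B$, define
$$e_B=1_B\lim_{\epsilon\downarrow0}e_{1_B+\epsilon}\in[0,1],\qquad f(B)=\int_{\mathbb T}e_B.$$
By (9), $f_W(B)=W^{-1}[i(1+e^{2W}1_B)-i(1+1_B)]$ increases to $f(B)$ as $W\to\infty$. Since $i$ is monotone, so is $f$. For the same reason,
$$\lim_{\epsilon\downarrow0}\int\gamma_0e_{\gamma_0+\epsilon}=f(B)\quad\text{whenever }c1_B\le\gamma_0\le1_B\text{ for some }c>0.\tag{10}$$

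**Step (iii).** Let $B''=\{e_B=1\}$ and $B'=B\setminus B''$. We claim that
$$f(B)\ge|B''|+f(B').\tag{11}$$
Take $\gamma_0=1_{B'}+c1_{B''}$ with $0<c<1$. On $B''$, the function $\gamma-\gamma^2e_\gamma$ tends to zero for $\gamma=1_B+\epsilon$ as $\epsilon\downarrow0$. By monotonicity it does so for $\gamma=\gamma_0+\epsilon$, so $\gamma_0e_{\gamma_0+\epsilon}\to1$ on $B''$. On $B'$ we have $e_{\gamma_0+\epsilon}\ge e_{1_{B'}+2c}$ for $\epsilon\le c$. Apply (10) and let $c\to0$.

**Step (iv).** In this step and the next, assume that $\mathfrak M$ is ergodic, $|B|>0$, and $e_B<1$ almost everywhere. We prove that $f:=f(B)\ge\alpha$.

Fix an integer $K>1/|B|$. Let $Q$ project onto the coordinates $t$ with $(t\bmod KD)<D$, and let $Q'=I-Q$. Put $T=T_\ell(1_B)$, $v=e^{2W}$, and, for $0<\epsilon<1$,
$$T_1=Q'TQ',\qquad T_2=QTQ,\qquad T_{12}=Q'TQ,$$
$$\Gamma_0=Q'+\epsilon Q+QT^2Q,\qquad\Gamma_1=\Gamma_0+vT_2^2.$$

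Call a quantity *negligible* if its ratio to $\ell W$ vanishes in the iterated limit $\ell\to\infty$, $\epsilon\to0$, $D\to\infty$, $W\to\infty$, taken in this order. The symbols $\lesssim$ and $\approx$ ignore negligible terms. Terms of size $O(\ell)$ are negligible. So are $\|T_{12}\|_1$ and $\|T-T^2\|_1$, multiplied by any function of $W$.

Since $T^2+\epsilon I\le3\Gamma_0$, Lemma 1, invariance and (9) give
$$\mathfrak M\mathcal I(vT^2|\Gamma_0)\lesssim\mathfrak M\mathcal I(vT^2|T^2+\epsilon I)\lesssim f\ell W.\tag{12}$$

Let $U=T_1\eta$, with an observation of precision $Q'$ as side information. Let $Z=T_{12}\eta$, with an observation of precision $Q\Gamma_1Q$. The two pairs depend on disjoint sets of coordinates, so they are independent. In the notation of Appendix A,
$$\mathcal I_U=\mathcal I(vT_1^2|I),\qquad\mathcal I_Z=\mathcal I(vT_{12}^{\mathsf T}T_{12}|\Gamma_1),\qquad\mathcal I_{U+Z}=\mathcal I(vTQ'T|\Gamma_1).$$
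Put also $\mathcal I_2=\mathcal I(vT_2^2|\Gamma_0)$ and $\mathcal I_2'=\mathcal I(vT_2^2|I)$.

From $T_2=QT-T_{12}^{\mathsf T}$ we obtain
$$\Gamma_1+vTQ'T\le2(\Gamma_0+vT^2)+2vT_{12}T_{12}^{\mathsf T}.$$
The last matrix acts on the range of $Q'$, where $\Gamma_0$ is the identity, so it contributes negligible information. Thus (12) gives $\mathfrak M(\mathcal I_{U+Z}+\mathcal I_2)\lesssim f\ell W$.

On the other hand, (7) and the cutting of Step (ii) give
$$\mathfrak M(\mathcal I_U+\mathcal I_2')=\mathfrak M\mathcal I\big(v(T_1^2+T_2^2)\,|\,I\big)\approx f\ell W,\qquad\mathfrak M\mathcal I_2'\approx f\ell W/K.$$
Moreover $\mathcal I_{U+Z}\ge\mathcal I_U$, and $\mathcal I_2\ge\mathcal I_2'-O(\ell)$ because $\Gamma_0\le2I$. Both inequalities must therefore be tight:
$$\mathfrak M(\mathcal I_{U+Z}-\mathcal I_U)\approx0,\qquad\mathfrak M\mathcal I_2\approx f\ell W/K.\tag{13}$$

Next, $\mathcal I_2+\mathcal I_Z=\mathcal I(vQT^2Q|\Gamma_0)$. Apply (6) to $\epsilon Q+QT^2Q$ on the range of $Q$, and use Lemma 1.3 to remove the extra precision $v\epsilon Q$. This gives
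$$\mathfrak M(\mathcal I_2+\mathcal I_Z)\ge\alpha W\operatorname{tr}Q-\frac12\sum_\lambda\log\Big(1+\frac{v\epsilon}{\epsilon+\lambda}\Big),\tag{14}$$
where $\lambda$ runs over the eigenvalues of $QT^2Q$ on that range.

These eigenvalues have the same limiting distribution as those of the block Toeplitz matrix $QTQ$. Up to unitary equivalence, the $D\times D$ symbol of the latter is
$$\frac1{KD}\sum_{j\bmod KD}1_B(\theta_j)\,z_jz_j^*,\qquad\theta_j=\theta+\frac j{KD},\quad z_j=(e^{2\pi it\theta_j})_{0\le t<D}.$$
By the Vandermonde determinant, the symbol is nonsingular whenever at least $D$ of the points $\theta_j$ lie in $B$ modulo one. As $D\to\infty$, the proportion of such points tends to $|B|>1/K$ in $L^2(d\theta)$. Hence the atom of the limiting distribution at zero vanishes as $D\to\infty$, and the sum in (14) is negligible. With (13),
$$\mathfrak M\mathcal I_Z\gtrsim(\alpha-f)\ell W/K.\tag{15}$$

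**Step (v).** We now show that $\mathfrak M\mathcal I_Z$ is negligible. We have
$$A_U(y)=e^{2y}T_1\mathsf E\big(I+e^{2y}(T_1^2+T_2^2)\big)T_1.$$
By (7), for $0\le y\le W$ this may be replaced, with an error of $o(\ell)$ in mean trace norm as $\ell\to\infty$ and then $D\to\infty$, by
$$Q'\big[T\,\mathsf E(T+e^{-2y}I)\,T\big]\circ\sigma_y\,Q'.$$
For $y\ge y_0$, replacing $y$ by $y_0$ inside the bracket decreases the matrix. It changes the mean trace by at most $\ell\int_B(e_B-e_{1_B+e^{-2y_0}})+o(\ell)$.

Fix $\delta>0$ and put
$$\mathsf J=I-Q'T_\ell(e_B)Q',\qquad\bar J(y)=\frac1s\int_{y-2s}^{y-s}J_U.$$
By (8), for large $y_0$ and then all large $s$, we have $\mathfrak M\|\bar J(y)-\mathsf J\|_1\le\delta\ell$ in the same limit, whenever $y_0+2s\le y\le W$.

For $0<c<1$ let $E_c=\{e_B>1-c\}$. Then $\mathsf J\ge cI-cQ'T_\ell(1_{E_c})Q'$. So the function $A$ of Lemma 3 satisfies
$$c\operatorname{tr}A_Z\le c\operatorname{tr}A\le\operatorname{tr}(\bar JA)+\|\bar J-\mathsf J\|_1+c\ell|E_c|.$$
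Integrate this over $[y_0+2s,W]$, and bound the first term by averaging Lemma 3 over shifts in $[s,2s]$. The levels below $y_0+2s$ contribute at most $(y_0+2s+1)\ell$ to $\mathcal I_Z$, because $T_{12}^{\mathsf T}T_{12}\le\Gamma_1$ gives $A_Z(y)\le\min\{1,e^{2y}\}I$. Taking means and using (13),
$$\limsup\frac{\mathfrak M\mathcal I_Z}{\ell W}\le|E_c|+\frac{\delta+e^{-s}+2e^{2s}/q}c.$$
Let $q\to\infty$, $s\to\infty$, $\delta\to0$ and $c\to0$, in this order. The right side tends to zero, so (15) gives $f\ge\alpha$.

**Step (vi).** Let $\mathfrak M$ be ergodic. Consider the bands $B\subset B_\beta$ with $f(B)-|B|\le f(B_\beta)-\beta$. Since $f$ is monotone, this family is closed under decreasing intersections. It therefore has a member $B$ that is minimal up to null sets. By (11), $e_B<1$ almost everywhere.

If $|B|=0$, then $f(B_\beta)\ge\beta$. Otherwise $f(B_\beta)\ge f(B)\ge\alpha$. In both cases, by Jensen's inequality,
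$$\mathfrak M\min\{a_w(0),\beta\}-f(B_\beta)\le0.$$
The left side is a decreasing limit of continuous affine functions of $\mathfrak M$. By Bauer's maximum principle, the inequality holds for all invariant means.

Fix $\delta>0$. By Dini's argument, there is $W\ge M/\delta$ such that $\mathfrak M\min\{a_w(0),\beta\}-f_W(B_\beta)<\delta$ for all $\mathfrak M$. Put $g=\mathcal I(e^{2W}T_d(1_{B_\beta})|I)$ with $d$ large. By (5), the average of $\min\{a_w(0),\beta\}-g/(dW)$ over any sufficiently long orbit segment is at most $3\delta$.

Now let $T=T_\ell(1_{B_\beta})$. Cut it into blocks of length $d$ and average over the offsets. For $d$ large and then $\ell$ large,
$$\mathcal I(e^{2W}T|I)\ge\frac1d\sum_{t=1}^\ell g\circ\sigma_{\kappa t}-\delta\ell\ge\frac W\kappa\int_0^{\kappa\ell}[\min\{a_w,\beta\}-5\delta]\,dx,$$
uniformly on $\mathcal P$. The second inequality uses that $g$ is $d$-Lipschitz along the flow.

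For $\Delta\ge MW/\delta$, apply this after each $\sigma_{jW}$ with $0\le j<\lfloor\kappa\Delta/W\rfloor$. The chain rule and Lemma 1.1 combine the resulting bounds, with a loss of $O(\ell)$ for each $j$. Hence, for large $\ell$,
$$\mathcal I(e^{2\kappa\Delta}T|I)\ge\Delta\int_0^{\kappa\ell}[\min\{a_w,\beta\}-C\delta]\,dx.\tag{16}$$
By monotonicity in $\beta$, a finite grid of values makes (16) uniform in $\beta$. We may replace $T$ by $T^2$, since $\operatorname{tr}(T-T^2)=O(\log\ell)$ uniformly in $\beta$. Finally,
$$\mathcal I\big(e^{2\kappa\Delta}(I+T^2)\,|\,I\big)\le\sum_{t=1}^\ell[\mathsf I_\xi(\kappa t+\kappa\Delta)-\mathsf I_\xi(\kappa t)]+C\ell\le\Delta\int_0^{\kappa\ell}(a_w+C\delta)\,dx$$
for large $\ell$. Subtract (16) and take $\delta$ small in terms of $M$. ∎

## Appendix C. Construction of the Decoding Front

Let $S$ be as in Theorem 2 and put $u=\frac12\log S$. Fix $0<\epsilon<1/10$ and let $L$ be large. We assume $\mathcal F(S)>20\epsilon L$, since otherwise $\mathcal R(S)\ge\mathcal F(S)-20\epsilon L$ trivially.

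**A growth function.** Let $\theta_0=\sup\{\theta\in[0,\frac12):u(\theta)>0\}$. Our assumption forces $\theta_0>\epsilon$. Put $y_*=L/\epsilon$ and
$$V_0(y)=\sup_{0\le\theta<\theta_0-\epsilon}\{u(\theta+\epsilon)+2\pi\theta y\},\qquad V=V_0*\mathsf k_{\epsilon L}-5\epsilon L.$$
Then $0\le V'\le\pi$, $0\le V''\le C_\epsilon/L$ and $V_0-9\epsilon L\le V\le V_0-\epsilon L$. Define
$$\tilde u(\theta)=\min_{0\le y\le y_*}\{V(y)-2\pi|\theta|y\},\qquad\Phi(x)=\int_{\mathbb R}(\tilde u-x)_+\,d\theta.$$

Since $u$ is concave, the minimax theorem gives
$$\min_{0\le y\le y_*}\{V_0(y)-2\pi|\theta|y\}=\sup_{0\le\theta'<\theta_0-\epsilon}\{u(\theta'+\epsilon)-2\pi y_*(|\theta|-\theta')_+\}.$$
The terms with $\theta'+\epsilon\ge|\theta|$ are at most $u(\theta)$, and the others are negative. Consequently
$$\tilde u\le u_+-\epsilon L\ \text{ on }\mathbb T,\qquad\tilde u(\theta)\le-\epsilon L-2\pi y_*(|\theta|-\tfrac12)\ \text{ off }\mathbb T.\tag{17}$$
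Also $\tilde u(\theta)\ge u(|\theta|+\epsilon)-9\epsilon L$ for $|\theta|<\theta_0-\epsilon$. Therefore
$$\Phi(x)\ge\int_{\mathbb T}(u-x)_+-11\epsilon L\qquad(x\ge0).\tag{18}$$
In particular $\Phi(0)>\epsilon L$.

Put $R=V(0)=\max\tilde u$, so that $\epsilon L<R\le L$. For $x<R$ we have
$$\varphi(x):=-\Phi'(x)=|\{\tilde u>x\}|=\frac1\pi\min_{0<y\le y_*}\frac{V(y)-x}y,\tag{19}$$
and $\varphi\le1$ on $[0,R)$.

**The target bandwidth.** For $0\le x\le R$ let
$$\Theta(x)=\min_{x\le z\le R}\{\mathsf I_\xi(z)-\mathsf I_\xi(x)+\Phi(z)\}.$$
Then $\Theta(R)=0$, and by (18),
$$\Theta\le\Phi,\qquad\Theta(0)\ge\mathcal F(S)-11\epsilon L-1.\tag{20}$$
For $x<x'$ we have $0\le\Theta(x)-\Theta(x')\le\mathsf I_\xi(x')-\mathsf I_\xi(x)$. Thus $b_0=-\Theta'$, extended by zero outside $[0,R]$, satisfies $0\le b_0\le a$. For $w'\ge1$ put
$$b=\big((1-\epsilon)b_0+1_{[R-w',\infty)}\big)*\mathsf k_{w'}.$$
Then $0\le b\le2$, $|b'|\le C/w'$, and $b\ge1$ on $[R,\infty)$. By (20), the potential $P(x)=\int_0^xb+\Phi(x)$ satisfies
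$$P(x)-P(R)\ge\epsilon\Phi(x)-Cw'\qquad(x\le R).\tag{21}$$

**Lemma 5.** There is $\Lambda=\Lambda(\epsilon)$ with the following property. For $L\ge L_0(\epsilon,w')$ and $n\in[\Lambda L,2\Lambda L]$, there is a continuous $n$-periodic function $\Psi$ on the strip $|\operatorname{Im}z|<y_*$, symmetric under conjugation and smooth on $\operatorname{Im}z\ge0$. Writing $r=\Psi|_{\mathbb R}$ and integrating over one period, we have:

1. $\Psi$ is subharmonic and $\Psi(t+iy)\le V(|y|)$. Its mean over any unit disc in the strip exceeds its value at the centre by at most $C$.
2. $\partial_y\Psi(t+i0)\ge\pi b(r(t))$.
3. $r$ is even and nonincreasing on $[0,n/2]$. Moreover $\Phi(r(0))\le\epsilon L$ and $\int r_+\le3\epsilon nL$.
4. $\int r'^2\le C_\epsilon n$ and $\iint_{y>0}|D^2\Psi|^2\le C_\epsilon n/w'$.

*Proof.* **Step (i): a variational problem.** Choose a smooth, even, $n$-periodic function $\chi$ that is nondecreasing on $[0,n/2]$. Let it be $0$ for $|t|\le\epsilon n$ and $1$ for $\epsilon n+L\le|t|\le n/2$, with $|\chi'|\le2/L$. Choose a smooth convex $G$ with $G=0$ on $[0,\infty)$ and $G'=-1$ on $(-\infty,-1]$. Then $|G(s)-s_-|\le1$.

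Consider $H^1$ functions $\psi$ on $(\mathbb R/n\mathbb Z)\times(0,y_*)$ that vanish at $y=y_*$. With $r=R+\psi(\cdot,0)$, minimize
$$\mathcal E(\psi)=\iint\big[\tfrac12|\nabla\psi|^2+V''(y)G(\psi)\big]+\int\Big[\pi\!\int_0^{r}\!b+2\pi\chi r-V'(0)\psi(t,0)\Big]dt.$$
The lower-order terms grow at most linearly, so a minimizer exists.

Symmetric decreasing rearrangement in $t$ increases neither the Dirichlet integral nor $\int\chi r$, by the Pólya–Szegő and Hardy–Littlewood inequalities [22]. It leaves the other terms unchanged. We may therefore take $\psi$ even and nonincreasing on $[0,n/2]$. By elliptic regularity, $\psi$ is smooth and solves
$$\nabla^2\psi=V''G'(\psi),\qquad\psi_y(t,0)=\pi\big(b(r)+2\chi\big)-V'(0).\tag{22}$$

Testing (22) against $\psi_+$ gives $\psi\le0$, because $\pi b\ge V'(0)$ on $[R,\infty)$. Put $\Psi(t+iy)=V(|y|)+\psi(t,|y|)$. Its Laplacian has the bounded nonnegative density $V''(1+G'(\psi))$ off the real axis. On the axis it has line density $2\pi(b(r)+2\chi)\in[0,8\pi]$. This proves properties 1 and 2.

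**Step (ii): the height of the front.** For $x\le R$, let $e(x)$ be the minimum of
$$\int_0^{y_*}\big[\tfrac12g'^2+V''g_-\big]dy-V'(0)g(0)\tag{23}$$
over functions with $g(0)=x-R$ and $g(y_*)=0$. Clearly $e(R)=0$.

For $x<R$, let $g_x(y)=x+\pi\varphi(x)y-V(y)$ up to its first zero, and $g_x=0$ afterwards. By (19), this zero is either $y_*$ or a point of tangency. Convexity and an integration by parts show that the value of (23) at any $g$ with $g(y_*)=0$ exceeds its value at $g_x$ by at least $-\pi\varphi(x)(g(0)-g_x(0))$. So $g_x$ is a minimizer and $e'=-\pi\varphi$. Hence $e=\pi\Phi$.

Dropping $\psi_t$ from the energy now gives
$$\mathcal E(\psi)\ge\pi\int[P(r)+2\chi r]\,dt-\pi n.$$
Let $x_0$ minimize $P(x)+2x$ on $(-\infty,R]$. Since $\varphi\le1$ on $[0,R)$ and $\varphi(x)\ge|x|/(\pi y_*)$ for $x<0$, we have $-4\pi y_*\le x_0\le0$. For the same reasons,
$$P(x)+2x\ge P(x_0)+2x_0+x_+,\qquad P(x)+2\chi x\ge-C_\epsilon L.$$

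Compare $\psi$ with the competitor $\chi(t)g_{x_0}(y)$, whose two transition zones contribute at most $C_\epsilon L^2$. Using (21), we obtain
$$\epsilon\int_{|t|\le\epsilon n}\Phi(r)+\int_{\epsilon n+L\le|t|\le n/2}r_+\le C_\epsilon L^2+Cw'n.$$
Property 3 follows by taking first $\Lambda$ and then $L$ large.

**Step (iii): regularity.** Testing (22) against $\psi$ gives
$$\|\nabla\psi\|_2^2\le C\sqrt n\,\sup_y\|\psi(\cdot,y)\|_2\le C\sqrt{ny_*}\,\|\nabla\psi\|_2.$$
Also $\|\nabla^2\psi\|_2^2\le C_\epsilon n/L$. Integrate the identity
$$\frac d{dy}\int(\psi_t^2-\psi_y^2)\,dt=-2\int\psi_y\nabla^2\psi\,dt$$
over $y$. Since $\psi_t=0$ at $y_*$, this yields
$$\int r'^2\le\int\psi_y(t,0)^2dt+2\|\nabla\psi\|_2\|\nabla^2\psi\|_2\le C_\epsilon n.$$
Now differentiate (22) in $t$ and test against $\psi_t$. Since $V''G''\ge0$,
$$\|\nabla\psi_t\|_2^2\le\pi\int\big(|b'(r)|r'^2+2|\chi'r'|\big)\le C_\epsilon n/w'.$$
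The remaining derivative $\Psi_{yy}=\nabla^2\Psi-\Psi_{tt}$ is controlled by $0\le\nabla^2\Psi\le V''$. This proves property 4. ∎

The next lemma shows that $\partial_y\Psi/\pi$ acts as a local bandwidth.

**Lemma 6.** Given $\epsilon$, $M$, $\ell$ and $\delta>0$, there are $\rho$ and $\delta'\in(0,1)$ such that the following holds for all large $L$. Suppose that, for some integer $t_0$ and real numbers $x,\kappa,p$,
$$\big|\Psi(t_0+z)-x-\kappa\operatorname{Re}z-\pi p|\operatorname{Im}z|\big|\le\delta'\qquad(|z|\le\rho).\tag{24}$$
Let $0<\beta\le\min\{1,p-1/M\}$ and $g(z)=\sin(\pi\beta z)/(\pi z)$. Then for each $1\le j\le\ell$ there is a real sequence $f$ with
$$\sum_{t\in\mathbb Z}\big|e^{-r(t_0+t)}f(t)-g(t-j)\big|^2\le\delta,\qquad\int_{\mathbb T}\frac{|\hat f|^2}{\max\{1,S\}}\le\delta.\tag{25}$$

*Proof.* Translate so that $t_0=0$. Let $\zeta$ be a smooth cutoff that equals one for $|z|\le\rho/2$, vanishes for $|z|\ge\rho$, and has $|\nabla\zeta|\le C/\rho$. Put $F(z)=\zeta(z)e^{x+\kappa z}g(z-j)$. Since $\int|g(t+iy)|^2dt\le e^{2\pi\beta|y|}$, condition (24) gives
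$$\int|F|^2e^{-2\Psi}\le CM,\qquad\int|\bar\partial F|^2e^{-2\Psi}\le CM/\rho^2.$$
By Theorem 1, there is $s$ such that $F_0=F-s$ is holomorphic in the strip and
$$\int|s|^2e^{-2\Psi}(1+|z|^2)^{-2}\le CM/\rho^2.$$

Let $F_1$ be holomorphic on a unit disc with centre $z$. Subharmonicity of $\log|F_1|$, property 1 and Jensen's inequality bound $|F_1(z)|^2e^{-2\Psi(z)}$ by $C\int_{\rm disc}|F_1|^2e^{-2\Psi}$. Applied to $F_0$ and to $s$, this gives
$$|F_0|\le C_M(1+|z|^2)e^\Psi\quad(|\operatorname{Im}z|\le y_*-1),\qquad|s|\le\frac{C_M}\rho(1+|z|^2)e^\Psi\quad(|z|\le\rho/4).$$

Put $f=F_0\,\varpi$, where $\varpi(z)=(\sin(\gamma z)/(\gamma z))^4$. Choose $\gamma\le\epsilon^2/8$ so small that $g(\cdot-j)\varpi$ is within $\sqrt\delta/2$ of $g(\cdot-j)$ in $\ell^2(\mathbb Z)$. This choice is uniform in $\beta$ and $j$.

For $|t|>\rho/4$, both $e^{-r}f$ and $g(\cdot-j)\varpi$ are bounded by $C_{M,\gamma}/(1+t^2)$. For $|t|\le\rho/4$, they differ by at most $2\delta'|g(t-j)|+C_{M,\gamma}\rho^{-1}/(1+t^2)$. The first inequality in (25) follows for large $\rho$ and small $\delta'$.

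For $|y|\le y_*-1$ we have
$$\int|f(t+iy)|\,dt\le C_{M,\gamma}e^{V(|y|)+\epsilon L/2}.$$
Shifting the contour bounds the Fourier integral of $f$ by $C_{M,\gamma}\exp(\tilde u(\theta)+\epsilon L/2+2\pi|\theta|)$. By Poisson summation and (17), the sampled sequence satisfies $|\hat f|\le C_{M,\gamma}e^{u_+-\epsilon L/2}$ on $\mathbb T$. This gives the second inequality for large $L$. Taking the real part of $f$ preserves both. ∎

## Appendix D. Proof of Theorem 2

For the upper bound, Lemma 1 gives
$$\mathcal I(T_\nu(S))\le\nu\,\mathsf I_\xi(x)+\tfrac12\log\det\big(I+e^{-2x}T_\nu(S)\big).$$
Divide by $\nu$, apply Szegő's theorem, and use $\frac12\log(1+e^{2s})\le s_++\frac12\log2$.

For the lower bound we keep the notation of Appendix C. It suffices to prove $\mathcal R(S)\ge\mathcal F(S)-C\epsilon L$ for all $L$ above a threshold that depends only on $\epsilon$.

**Step (i): choice of constants.** Fix $M$ large in terms of $\epsilon$ and $\Lambda(\epsilon)$. For each $w\ge1$, choose the following in order.

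- An integer $\Delta\ge\max\{M,\Delta_0\}$, and $\delta=e^{-2M\Delta}$.
- An integer $\ell\ge\max\{\ell_0,4M\}$ such that $T=T_\ell(1_{B_\beta})$ satisfies $\operatorname{tr}(T-T^2)\le\delta\ell$ for all $\beta$.
- Constants $\rho\ge2(\ell+\Delta)$ and $\delta'\le\delta$ for which Lemma 6 holds.
- A constant $\delta''>0$ with the following property. If $\iint|D^2\Psi|^2\le\delta''$ on the upper half-disc of radius $\rho$ about $t_0$, then (24) holds for some $x,\kappa,p$, and
$$\int_{-\rho}^\rho|\partial_y\Psi(t_0+t+i0)-\pi p|\,dt\le\delta'.\tag{26}$$
Such a constant exists by the Poincaré, Sobolev and trace inequalities on a half-disc.
- A number $w'=w'(w)\ge2w$ with $3\rho C_\epsilon/(w'\delta'')\le M^{-2}$, where $C_\epsilon$ is the constant of Lemma 5.

Put $w_0=1$ and $w_{i+1}=w'(w_i)$. The Fourier transform of $\mathsf k$ has bounded variation, so Plancherel's theorem gives
$$\sum_i\|(a1_{[0,L]})*(\mathsf k_{w_i}-\mathsf k_{w_{i+1}})\|_2^2\le CL.$$
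Hence, for some $i\le C/\epsilon^2$, the pair $w=w_i$, $w'=w_{i+1}$ satisfies
$$\int_0^L|a_w-a_{w'}|\le\epsilon L+Cw'.\tag{27}$$
Fix this pair. The index $i$ depends on the excitation and on $L$, but all the constants above range over a finite set determined by $\epsilon$. Take $L$ large compared with all of them. Take $n\in[\Lambda L,2\Lambda L]$ divisible by $2\ell$, and let $r$ be given by Lemma 5.

**Step (ii): sliding the front.** Let $Y$ be the noisy output of the filter $\sqrt S$ driven by $\xi^\nu$. For $0\le k\le\lceil n/\Delta\rceil$ and $1\le t\le\nu$, define observations with independent noises by
$$Z_t^k=e^{r(t+k\Delta)}\xi_t+N_t^k.$$
For each $t$, some $t+k\Delta$ lies within $\Delta$ of a multiple of $n$. By property 4, $r\ge r(0)-\sqrt{C_\epsilon n\Delta}$ there. So these observations together carry at least $\nu(\mathsf I_\xi(r(0))-\epsilon L)$ nats about $\xi^\nu$. By property 3, $Z^0$ alone carries at most $C\epsilon L\nu$ nats when $\nu$ is large.

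At step $k$, group the indices into *blocks* on which $t+k\Delta$ runs over $t_0+\{1,\dots,\ell\}$, with $t_0\in\ell\mathbb Z$. The *cost* of a block is $\mathsf I(\xi^\nu;Z^{k+1}_{\rm block}|Z^k,Y)$. All observations are conditionally independent given $\xi^\nu$, so the chain rule gives
$$\nu\,\mathsf I_\xi(r(0))\le\mathsf I(\xi^\nu;Y)+C\epsilon L\nu+\sum_k\sum_{\rm blocks}\text{cost}.\tag{28}$$
By Lemma 1, every block satisfies
$$\text{cost}\le\sum_{t=t_0+1}^{t_0+\ell}\big[(r(t+\Delta)-r(t))_++1\big].\tag{29}$$
In particular, the incomplete blocks at the two ends contribute $o(\nu)$.

Call a block *flat* if its half-disc satisfies the condition of Step (i). Call it *active* if it is flat and its slope $\kappa$ lies in $[1/M,M]$.

**Step (iii): inactive blocks.** Consider one step and one period. By (24) and (29), the flat blocks with $\kappa<1/M$ cost at most $n(\Delta/M+3)$ in total.

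By property 4, the flat blocks with $\kappa>M$ have total length at most $C_\epsilon n/M^2$. Each point lies in at most $3\rho/\ell$ of the half-discs, so the blocks that are not flat have total length at most $n/M^2$. Over one period,
$$\sum_t|r(t+\Delta)-r(t)|^2\le\Delta^2\int r'^2\le C_\epsilon\Delta^2n.$$
By (29) and the Cauchy–Schwarz inequality, all inactive blocks in a period therefore cost at most $C_\epsilon\Delta n/M$.

**Step (iv): active blocks.** Number the sites so that the block is $\{1,\dots,\ell\}$. Put
$$\eta_t=e^{x+\kappa t}\xi_t,\quad\beta=\min\{1,(p-1/M)_+\},\quad T=T_\ell(1_{B_\beta}),\quad v=e^{2\kappa\Delta}.$$
We claim that $T\eta$ can be estimated from $(Y,Z^k)$ with total mean-square error at most $C\delta\ell$. We may assume $\beta>0$.

Let $f$ be given by Lemma 6 for the index $j$. To estimate $\sum f(t)\xi_t$ from $Y$, invert the filter where $S>1$ and discard the other frequencies. By (25), the mean-square error is at most $\delta$.

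Subtract this estimate from $\sum e^{-r(t_0+t)}f(t)Z_t^k$. By (25) again, the result estimates $\sum_{t=1}^\ell g(t-j)N_t^k=(TN^k)_j$ with mean-square error at most
$$C\delta+C\sum_{t\notin[1,\ell]}g(t-j)^2.$$
Summed over $j$, the last sums equal $\operatorname{tr}(T-T^2)\le\delta\ell$. On the block, $\eta=\mathsf D(Z^k-N^k)$ for a known diagonal matrix $\mathsf D$ within $2\delta'$ of the identity. The claim follows.

Since $v\delta\le1$, Lemma 1.6 shows that the extra observation $\sqrt v\,T\eta+N$ carries at most $C\ell$ nats given $(Y,Z^k)$. Add it to the conditioning. Then drop $Y$ and the part of $Z^k$ outside the block, which can only increase the cost. By (24) and Lemma 4, applied to the law of $e^x\xi_1$,
$$\text{cost}\le\mathcal I(vI|I+vT^2)+C\ell\le\Delta\int_x^{x+\kappa\ell}\Big[(a_w-\beta)_++\frac1M\Big]+C\ell.$$
Since $a_w\le1$, we have $(a_w-\beta)_+\le(a_w-p)_++1/M$. Property 2, (24) and (26) then allow us to replace $p$ by $b$:
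$$\text{cost}\le\Delta\int_{r(t_0)}^{r(t_0+\ell)}\Big[(a_w-b)_++\frac CM\Big]+C\ell.\tag{30}$$

**Step (v): summation.** On an active block $r(t_0+\ell)>r(t_0)$, so the block lies in the half-period where $r$ increases. Within one period, the intervals of integration in (30) therefore do not overlap. Their total length is at most $\int|r'|\le C_\epsilon n$.

Together with Step (iii), the cost of one step over one period is at most
$$\Delta\Big[\int_{-\infty}^{r(0)}(a_w-b)_++\frac{C_\epsilon n}M\Big].$$
There are $\lceil n/\Delta\rceil$ steps and $\nu/n+O(1)$ periods. Our choice of $M$ makes $C_\epsilon n/M\le\epsilon L$. Letting $\nu\to\infty$ in (28) gives
$$\mathsf I_\xi(r(0))\le\mathcal R(S)+\int_{-\infty}^{r(0)}(a_w-b)_++C\epsilon L.\tag{31}$$

We have $0<r(0)\le R$, because $\Phi(r(0))\le\epsilon L<\Phi(0)$. The integral over negative levels is at most $\mathsf I_\xi(w)\le w+1$. On $[0,r(0)]$,
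$$(a_w-b)_+\le|a_w-a_{w'}|+(a-b_0)*\mathsf k_{w'}+\epsilon.$$
By (27), the integral in (31) is thus at most $\mathsf I_\xi(r(0))-\Theta(0)+\Theta(r(0))+C\epsilon L$. Using (20) and property 3,
$$\mathcal R(S)\ge\Theta(0)-\Phi(r(0))-C\epsilon L\ge\mathcal F(S)-C\epsilon L.\qquad∎$$

## Appendix E. Proofs for Quantized Processes

*Proof of Lemma 2.* For any square-integrable $U\in\mathbb R^\nu$,
$$|\mathsf H([U]_m)-\mathsf I(U;mU+N)|\le C\nu.\tag{32}$$
Indeed, $\mathsf I(U;mU+N|[U]_m)\le\nu/2$ by Lemma 1.6. Conversely, each $\lfloor mU_t\rfloor-\lfloor mU_t+N_t\rfloor$ is an integer with bounded second moment, and so has bounded entropy.

Write $X^\nu=A\xi^\nu+U'$, where $A=(h_{t-s})_{1\le t,s\le\nu}$ and $U'$ is independent of $\xi^\nu$. The matrix $T_\nu(|H|^2)-A^{\mathsf T}A$ is positive semidefinite. Its trace is $\sum_s\min\{|s|,\nu\}h_s^2=o(\nu)$, and the same sum bounds $\mathbb E|U'|^2$. By Lemma 1,
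$$\mathsf I(X^\nu;mX^\nu+N)=\mathcal I(m^2T_\nu(|H|^2))+o(\nu).$$
Now apply (32). ∎

*Proof of Theorem 3.* Lemma 1.3 and Szegő's theorem give, for any even integrable $S,S'\ge0$,
$$\mathcal R(S')\le\mathcal R(S)+\frac12\int_{\mathbb T}\log\Big(1+\frac{S'}{1+S}\Big).\tag{33}$$
For $S=m^21_{B_\beta}$ and $S'=m^2|H|^2$, the integral is at most $\int\log(1+|H|^2)<\infty$. With the roles exchanged, it is $o(\log m)$ by dominated convergence, since $H\ne0$ almost everywhere on $B_\beta$. Neither bound involves the excitation.

The function $m^21_{B_\beta}$ is even and log-concave. By Theorem 2,
$$\mathcal R(m^2|H|^2)=\min_{0\le x\le\log m}\{\mathsf I_\xi(x)+\beta(\log m-x)\}+o(\log m).$$
Restricting $e^x$ to integers changes the minimum by $O(1)$. Lemma 2 completes the proof. ∎

*Proof of Theorem 4.* Rescaling the excitation changes none of the dimensions, so we may assume that its variance is at most one.

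In Theorem 3, the choices $k=1$ and $k=m$ give the upper bounds in the first statement. For any $\alpha'<\underline d(\xi_1)$ we have $\mathsf H([\xi_1]_k)\ge\alpha'\log k-O(1)$. The minimum in Theorem 3 is therefore at least $\min\{\alpha',\beta\}\log m-O(1)$, which gives the lower bounds.

For the second statement, (33) with $S=m^2$ gives $\mathcal R(m^2|H|^2)\le\mathsf I_\xi(\log m)+O(1)$. If $\alpha>0$, then (33) also gives
$$\mathcal R(m^2|H|^2)\ge\mathcal R(m^21_{B_\alpha})-o(\log m),$$
and the right side is $\alpha\log m-o(\log m)$ by the first statement. ∎

*Proof of Corollary 2.* Let $k\le m$. The mean conditional covariance of $X^\nu$ given $[\xi^\nu]_k$ is at most $k^{-2}T_\nu(|H|^2)$ plus a positive semidefinite matrix of trace $o(\nu)$. By (32), the Gaussian maximum-entropy bound and Szegő's theorem,
$$\overline{\mathsf H}([\xi]_k,[X]_m)\le\mathsf H([\xi_1]_k)+\beta\log(m/k)+O(1).$$
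Subtract the value of $\overline{\mathsf H}([X]_m)$ given by Theorem 3. The difference is $o(\log m)$ for $k=k_m$. If $d(\xi_1)\le\beta$, Theorem 4 shows that it is also $o(\log m)$ for $k=m$. ∎
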